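# Low-rank Bandits with Latent Mixtures: A √C Threshold for the Session Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent mixture bandit of Gopalan, Maillard and Zaki (2016), each of $B$ users draws one of $C$ hidden taste classes and keeps it for a session of $\ell$ recommendations. Their regret bound after $T$ recommendations is $\tilde O(C\sqrt{BT})$ for $\ell\ge3$, up to a remainder that depends on the instance. We determine which coefficient of $\sqrt{BT}$ is possible when the remainder may depend only on the dimensions. Additive noise forces a classical dependence on the number of items, so we isolate the randomness that comes from the classes. The best coefficient is then governed by the largest size of a cover-free family. It is $\exp(\tilde\Theta(C/\ell^2))$ for $2\le\ell\ll\sqrt C$, hence exponential in $C$ at $\ell=3$. For $\ell\ge2\sqrt C$ it is $\tilde\Theta(\sqrt{C\ell})$, as if the class profiles were known and the active class were revealed. Over all session lengths, the coefficient $C$ can be improved to $C^{3/4}$, up to a logarithm, and no further.

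## 1 Introduction

One account on a recommender system may be used by several people. Gopalan, Maillard and Zaki (2016) model such an account as a mixture of $C$ latent classes, one of which is active during each session. The learner knows neither the mixtures nor the rewards that the classes assign to the $A$ items. They combine tensor decomposition with a linear bandit algorithm and conclude that three steps per session suffice to match the rate $\tilde O(C\sqrt{BT})$ of a learner who knows the class profiles.

Their bound has a remainder that depends on the smallest mixture weight, on spectral gaps and on reward gaps. They leave open how far it can be reduced. We ask whether this dependence can be removed altogether, and at what cost to the leading term.

One obstruction is classical. Independent Gaussian noise of size $R$ forces regret $\Omega(R\sqrt{AT})$ even with a single class (Lattimore and Szepesvári, 2020, Chapter 15). The model also has a second source of randomness, the draw of the class. This randomness is shared by all rewards in a session, so the learner can hope to cancel it by comparing items. We measure its cost by $\kappa(C,\ell)$, the best coefficient of $\sqrt{BT}$ that holds for every number of items when $R=0$.

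**Contributions and overview of results.** For large $C$ we prove the following (Corollary 1).

| Session length | $\kappa(C,\ell)$ |
|---|---|
| $\ell=1$ | $\infty$ |
| $2\le\ell\le\sqrt C/54$ | $\exp(\tilde\Theta(C/\ell^2))$ |
| $\ell\ge2\sqrt C$ | $\tilde\Theta(\sqrt{C\ell})$ |

The coefficient is polynomial in $C$ and $\ell$ exactly when $\ell=\Omega(\sqrt C)$. With known class profiles it is polynomial for every $\ell\ge2$. Thus *learning both sides of the model is exponentially harder than learning one side in short sessions, and has nearly the same leading term in long ones*.

The lower bound (Theorem 1) hides a rare class that likes one of a user's good items. The common classes are arranged as a cover-free family, so that one of them imitates the rare class on any $\ell$ of these items.

The upper bound (Theorem 4) shows that cover-free families are the only obstruction. It rests on a combinatorial lemma of independent interest: the number of vectors that look locally like members of a given set of $C$ vectors is bounded in terms of the size of a cover-free family (Lemma 1). The two bounds agree up to polynomial factors, a shift of $3\log C$ in the session length, and six extra classes.

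## 2 Setup and notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The symbol $\lesssim$ hides universal constants. Throughout, $C\ge2$.

An instance consists of a matrix $U=(u_{a,c})\in[0,1]^{A\times C}$, a distribution $\mathbf v_b$ on $[C]$ for each user $b\in[B]$, and a distribution $\beta$ on $[B]$. In session $n\in[N]$, a user $b_n\sim\beta$ is revealed and a class $c_n\sim\mathbf v_{b_n}$ is drawn in secret. The learner plays items $a_{n,1},\dots,a_{n,\ell}$ in turn and receives rewards $u_{a_{n,l},c_n}+\eta_{n,l}$. The noise variables are i.i.d., centered and $R$-sub-Gaussian. With $\mu_{a,b}=\sum_cu_{a,c}v_{b,c}$ and $T=N\ell$, the regret is that of Gopalan et al.:
$$\mathcal R_T=\sum_{n\le N}\sum_{l\le\ell}\Big(\max_a\mu_{a,b_n}-\mu_{a_{n,l},b_n}\Big).$$

The learner knows $A,B,C,\ell,N$ and $R$. Let $\mathcal R_T^\star$ be the minimax expected regret when $R=0$, and define
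$$\kappa(C,\ell)=\sup_{A,B}\ \limsup_{N\to\infty}\ \frac{\mathcal R_T^\star}{\sqrt{BT}}.$$
Rewards remain random when $R=0$. For binary $U$, a fixed item has a Bernoulli reward, and we say that $c$ *likes* $a$ if $u_{a,c}=1$.

A family of nonempty sets is *$r$-cover-free* if no member is contained in the union of at most $r$ others. For $r\ge1$, let $K(\nu,r)$ be the largest size of such a family of subsets of $[\nu]$. Singletons give $K(\nu,r)\ge\nu$. We set $K(\nu,0)=\infty$.

**Proposition 1 (Known bounds).** *Let $\nu\ge2$ and $r\ge1$.*

1. *(Kautz and Singleton, 1964) If $q$ is a prime power with $q^2\le\nu$, then $K(\nu,r)\ge q^{\lceil q/r\rceil}$.*
2. *(Erdős, Frankl and Füredi, 1985) $\log K(\nu,r)\gtrsim\nu/r^2$.*
3. *(Füredi, 1996) If $2\le r\le\nu$, then $K(\nu,r)\le r+\binom\nu t$ with $t=\lceil(\nu-r)/\binom{r+1}2\rceil$.*

## 3 Hiding a rare class: Lower bounds

**Theorem 1 (Cover-free families force regret).** *Let $m=\max\{2,\lceil\log B\rceil\}$ and suppose $\nu=C-2m-2\ge1$. Let $M$ be an integer with $4\le M\le K(\nu,\ell-1)/\nu$. Suppose $A\ge BM+C$ and $T\ge B\max\{16\ell,mM\}$. For every noise law and every algorithm, there is an instance with binary $U$ and uniform $\beta$ on which*
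$$\mathbb E[\mathcal R_T]\ge2^{-12}\sqrt{\frac{MBT}{\nu m\ell}}.$$

In the construction, each user has $M$ good items. A class of weight $\varepsilon$ likes at most one of them. If the learner could recognize this class, about $1/\varepsilon$ trials of each item would suffice, and the total regret would not grow as $\varepsilon$ shrinks. Cover-freeness ensures that every transcript of the rare class on good items is also produced by a common class. The learner must therefore detect a small change in a large probability, which takes about $1/\varepsilon^2$ trials of each item.

For $\ell\ge2$, the instances can be perturbed to satisfy Assumption 1 of Gopalan et al. and to have unique best items, with constants that depend on $T$ (Appendix A).

The second lower bound is a standard application of Assouad's method. It reflects the fact that long sessions contain few independent draws of the class.

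**Proposition 2 (Full-information bound).** *Let $A=2^{\lfloor C/2\rfloor}$ and $N\ge BC$. Every algorithm has $\mathbb E[\mathcal R_T]\gtrsim\sqrt{C\ell BT}$ on some instance, even if $R=0$, $U$ is known and each $c_n$ is revealed.*

## 4 Listing the latent classes: The ListProfiles subroutine

We first work with binary observations. A *source* is a distribution on $\{0,1\}^I$, where $I$ is finite. Each session draws a fresh vector $X$ from it, and the learner reads $\ell$ coordinates. The source is *$(C,\xi)$-sparse* if some set $\mathcal X$ of at most $C$ vectors, called *profiles*, has probability at least $1-\xi$. For binary $U$ and $R=0$, each user is a $(C,0)$-sparse source.

**Local closure.** A *pattern* $\sigma$ assigns bits to $|\sigma|$ coordinates. A vector *matches* $\sigma$ if it has those bits. For $Z\subseteq\{0,1\}^I$, let $Z_\sigma$ be the set of members of $Z$ that match $\sigma$. Define
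$$L_k(Z)=\{x:\ Z_\sigma\ne\emptyset\text{ for every pattern }\sigma\text{ matched by }x\text{ with }|\sigma|\le k\}.$$

Fix integers $r,d\ge1$, and put
$$g=\lfloor\log_{3/2}C\rfloor,\qquad k=r+g,\qquad D=(1+\lfloor\log C\rfloor)K(C,r).$$

**Lemma 1 (Size of the closure).** *If $|Z|\le C$, then $|L_k(Z)|\le D$, whatever the number of coordinates.*

The definition of $L_k(Z)$ involves about $|I|^k$ patterns. Far fewer need to be checked.

**Lemma 2.** *If $|Z|\le C$, there is a set $\mathcal P(Z)$ of at most $2D|I|$ patterns, each of length at most $k$, such that no member of $Z$ matches any of them and every vector outside $L_k(Z)$ matches one of them.*

**Tests.** Let $p(\sigma)=\mathbb P(X\in\mathcal X_\sigma)$. To *test $\sigma$ at level $t$*, read its coordinates in $\lceil32\ln(1/\delta')/t\rceil$ fresh sessions. Accept if at least a fraction $3t/4$ of these sessions match $\sigma$. The test is *correct* if it accepts when $p(\sigma)\ge t$ and rejects when $p(\sigma)\le t/4$. If $\xi\le t/4$, Chernoff's bounds show that it is correct with probability at least $1-\delta'$.

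**Listing algorithm.** Given $t_0,\delta\in(0,1)$, put
$$s=\lfloor C^{1/d}\rfloor+1,\qquad t_i=t_0(16sC)^{-i},\qquad\delta'=\frac{\delta}{3C^2D|I|}.$$

> **Algorithm 1: ListProfiles**
>
> 1. Set $Z=\emptyset$.
> 2. Test each pattern of $\mathcal P(Z)$ at level $t_0$. If none is accepted, return $Z$.
> 3. Take an accepted pattern $\sigma$, add Isolate$(\sigma)$ to $Z$, and go to step 2.

> **Algorithm 2: Isolate$(\sigma)$**
>
> Start with the collection $\{\sigma\}$. In stage $i=1,\dots,d$, replace each pattern of the collection by $s$ pieces. A pattern starts as its own only piece. While it has fewer than $s$ pieces:
>
> 1. Test its pieces at level $4Ct_i$, and take an accepted piece $\tau$.
> 2. For each coordinate $a$ not assigned by $\tau$, test both extensions of $\tau$ to $a$ at level $t_i$.
> 3. If both are accepted for some $a$, replace $\tau$ by these two extensions. Otherwise stop, and return the vector that extends $\tau$ by the accepted bits.

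The procedure aborts if an instruction cannot be carried out, if Isolate does not return, if $|Z|$ exceeds $C$, or if more than $3C^2D|I|$ tests are requested.

**Theorem 2 (Listing guarantee).** *Suppose that*
$$\ell\ge r+g+d\lfloor C^{1/d}\rfloor\tag{1}$$
*and that the source is $(C,\xi)$-sparse with $\xi\le t_d/4$. With probability at least $1-\delta$, ListProfiles returns a set $Z\subseteq\mathcal X$ such that $L_k(Z)$ contains every profile of probability at least $t_0$. The number of sessions used is always*
$$\lesssim|I|\,DC^3(32C)^d\,t_0^{-1}\ln(1/\delta').$$

The cost is proportional to $1/t_0$ rather than $1/t_0^2$, because the tests need only constant relative accuracy. The subroutine does not try to decide which vectors of $L_k(Z)\setminus Z$ are real profiles.

## 5 Estimating mean rewards: Anchors and optimal design

Once the profiles lie in a known list of size $D$, we face a linear problem of dimension $D$. We spend half of each session on fixed *anchor* coordinates, which predict every other coordinate on most of the list. The other half estimates the prediction errors, using an optimal design. Put
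$$\Psi=C\ell+\min\Big\{CD,\ \frac{D^2\log^2D}{\ell}\Big\}.$$

**Theorem 3 (Estimation from a list).** *Let $\ell\ge2$ and $\varepsilon,\delta\in(0,1)$, and let $D\ge2$ be arbitrary. Let $L\subseteq\{0,1\}^I$ be a known set with $|L|\le D$, on which the coordinates define at most $2^C$ distinct functions. Suppose that some unknown $\mathcal G\subseteq L$ with $|\mathcal G|\le C$ has probability at least $1-\varepsilon/(12\sqrt D)$. Then all means $\mathbb E X_a$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, using*
$$\lesssim\Big(\frac{\Psi}{\ell\varepsilon^2}+\frac{\sqrt D}{\varepsilon}\Big)\ln\frac2\delta\quad\text{sessions.}$$

Real-valued rewards reduce to binary ones by thresholding. Noise leaves a small residual, which we estimate separately for each item. Return to the value of $D$ from Section 4, and put
$$H=C^5D^{3/2}(32C)^d\log(2AD),\qquad\Phi=\Psi+(A+\ell)C^2\rho^2\log(2A).$$

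**Lemma 3 (General rewards).** *Assume (1), and let the noise be i.i.d. and bounded in absolute value by $\rho$, but not necessarily centered. Fix a user, a set $J$ of items, and $\varepsilon,\delta\in(0,1)$. Playing only items of $J$, one can estimate all their expected rewards within $\varepsilon$, with probability at least $1-\delta$, using*
$$\lesssim\Big(\frac{\Phi}{\ell\varepsilon^2}+\frac{AH}{\varepsilon}\Big)\ln\frac2\delta\quad\text{sessions of that user.}$$

## 6 Putting it together: The threshold

Set $\rho=R\sqrt{2\ln(2T^2)}$ and $\varepsilon_\star=\sqrt{\Phi B/T}$. Let $j_\star$ be the largest integer with $2^{-j_\star}\ge\varepsilon_\star$.

> **Algorithm 3: Per-user elimination**
>
> For each user, start with $J=[A]$. In phase $j=1,\dots,j_\star$:
>
> 1. Apply Lemma 3 with $\varepsilon_j=2^{-j}$ and $\delta_j=4^{j-j_\star}/2$.
> 2. Remove from $J$ every item whose estimate is more than $2\varepsilon_j$ below the largest.
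>
> After the last phase, play any item of $J$.

**Main analytical result: Matching bounds.**

**Theorem 4 (Regret of Algorithm 3).** *If (1) holds, then on every instance*
$$\mathbb E[\mathcal R_T]\lesssim\sqrt{\Psi BT}+RC\sqrt{(A+\ell)BT}\,\log(2AT)+\ell ABH\log^2T.$$

**Corollary 1.** *For all sufficiently large $C$, we have $\kappa(C,1)=\infty$, and $\kappa=\kappa(C,\ell)$ satisfies the following.*

*(a) If $\ell>3\log C$, then*
$$C\ell+\frac{K(C-6,\ell-1)}{C^2\ell}\ \lesssim\ \kappa^2\ \lesssim\ C\ell+C\log C\cdot K\big(C,\ell-\lfloor3\log C\rfloor\big).$$

*(b) If $2\le\ell\le\sqrt C/54$, then $\log\kappa\gtrsim C/\ell^2$ and $\kappa\ge C^{\sqrt C/(36\ell)}$.*

*(c) If $2\le\ell\le2\sqrt C$, then $\log\kappa\lesssim(C/\ell^2)\log^2C$. One factor $\log C$ can be dropped if $\ell\ge6\log C$.*

*(d) If $\ell\ge2\sqrt C$, then $\sqrt{C\ell}\lesssim\kappa\lesssim\sqrt{C\ell}+C\log^2C/\sqrt\ell$. The upper bound is attained with $H\lesssim C^{10}\log(2A)$.*

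*(e) $C^{3/4}\lesssim\min_\ell\kappa(C,\ell)\lesssim C^{3/4}\log C$.*

**Discussion.** (1) At $\ell=3$, a bound with leading term $\mathrm{poly}(C)\sqrt{BT}$ cannot have an $o(\sqrt T)$ remainder that is uniform over instances. So the instance dependence in Gopalan et al. cannot be removed by replacing the tensor method. Theorem 1 gives a coefficient exponential in $C$ for every $B\le2^{C/4}$, so sharing data among that many users does not remove it either.

(2) If $U$ is known and $R=0$, we may threshold rewards at the entries of $U$ and apply Theorem 3 to the true profiles, with $D=C$. The coefficient is then $O(\sqrt{C\ell}+C)$ for every $\ell\ge2$. The exponential cost comes entirely from not knowing $U$.

(3) The lower bounds allow the learner to adapt within a session. Algorithm 3 chooses all $\ell$ items before the session starts, so its expected regret equals its expected loss in actual reward. As in Gopalan et al., the comparator is the best single item for each user.

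(4) The noise term in Theorem 4 has the right order in $R$, $A$ and $T$, up to logarithms. We do not claim that it is optimal in $B$ or $C$. For binary $U$ it can be dropped when $R\le1/(4\sqrt{\ln T})$, since rounding then recovers all noiseless rewards with probability at least $1-2/T$.

**Related work.** Contextual low-rank bandits with independent noise have been studied by Lee et al. (2023) and Jedra et al. (2024). The former obtain $\tilde O(\sqrt{C^3(A+B)T})$ when each user belongs to one class. The latter obtain $\tilde O((A+B)^{3/4}\sqrt T)$ at fixed rank under incoherence and conditioning assumptions. These models have no sessions, and their leading terms must grow with $A$.

Kwon et al. (2022) study sessions with a hidden class and learn a near-optimal history-dependent policy, also using optimal design. The session length that matters in their analysis is $2C-1$, which is the identifiability threshold for general mixtures (see also Rabani, Schulman and Swamy, 2014). Saad, Blanchard and Verzelen (2023) exploit correlations between simultaneously played arms in best-arm identification. We know of no earlier link between latent mixture regret and cover-free families.

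Our sources resemble the huge object model, in which Adar, Fischer and Levi (2024) test support size. Two ideas in Section 4 come from population recovery (Dvir et al., 2012; Wigderson and Yehudayoff, 2016): extending candidates one coordinate at a time, and partially identifying a vector by logarithmically many bits. The scale $\sqrt C$ also appears in Kushilevitz et al. (1996), who show that $O(\sqrt C)$ bits on average distinguish a member of a known set of $C$ vectors from the others. Lemma 1 instead counts all vectors that the set can imitate.

## 7 Conclusion & Directions

A regret bound for latent mixtures that is uniform over instances, with a polynomial leading coefficient free of the number of items, requires sessions of length $\Omega(\sqrt C)$. In the absence of additive noise, that length also suffices.

Two questions remain. The first is whether sharing data among users can reduce the factor $AB$ in the remainder to $A+B$. The second is the exact order of $\log\kappa$ below the threshold. For $\ell=C^\gamma$ with $0<\gamma<1/2$, Corollary 1(a) reduces this to finding the order of $\log K$, where a logarithmic gap has stood since the 1980s.

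## Appendix A. Proofs of Theorem 1 and Proposition 2

The Kullback–Leibler divergence between our instances can be infinite. We use instead
$$\Delta(p,p')=\sum_y\frac{(p(y)-p'(y))^2}{p(y)+p'(y)},$$
with $0/0=0$. The next lemma is a weak form of the subadditivity of Hellinger distance (Jayram, 2009).

**Lemma 4.** *Let $P,P'$ be laws of a finite sequence of finite-valued observations. Let $p_n,p'_n$ be their conditional laws given the past, and put $\Lambda=\sum_n\Delta(p_n,p'_n)$. Then $\mathrm{TV}(P,P')\le1/4+64\,\mathbb E_P\Lambda$.*

**Proof.** Put $z=1/64$. Let $\tilde p_n=p'_n$ if $\sum_{j\le n}\Delta(p_j,p'_j)\le z$, and $\tilde p_n=p_n$ otherwise. This choice depends only on the past. Let $\tilde P$ and $\bar P$ have conditional laws $\tilde p_n$ and $\bar p_n=(p_n+\tilde p_n)/2$.

Since $\mathrm{KL}\le\chi^2$, both $\mathrm{KL}(p_n\|\bar p_n)$ and $\mathrm{KL}(\tilde p_n\|\bar p_n)$ are at most $\Delta(p_n,\tilde p_n)/2$. By the chain rule, $\mathrm{KL}(P\|\bar P)$ and $\mathrm{KL}(\tilde P\|\bar P)$ are at most $z/2$. Pinsker's inequality gives $\mathrm{TV}(P,\tilde P)\le\sqrt z$.

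The laws $\tilde P$ and $P'$ agree on every trajectory with $\Lambda\le z$. Hence
$$\mathrm{TV}(\tilde P,P')\le\tilde P(\Lambda>z)\le\mathbb E_P\Lambda/z+\sqrt z.$$
Adding the two bounds proves the lemma. ∎

### Proof of Theorem 1

We bound the average regret under a prior. A learner can simulate additive noise, so we may assume that $R=0$ and then that the learner is deterministic.

**The instances.** Group the members of a largest $(\ell-1)$-cover-free family by size. This gives $(\ell-1)$-cover-free sets $S_1,\dots,S_M\subseteq[\nu]$ of a common size. For $\ell=1$, take every $S_i=[\nu]$.

Identify the users with distinct strings $b\in\{0,1\}^m$. There are $\nu$ *code* classes, $2m$ *tag* classes indexed by $[m]\times\{0,1\}$, a *null* class and a *rare* class. For $\theta\in\{0,1,\dots,M\}^B$, define the items as follows.

- For each user $b$ and $i\in[M]$, item $(b,i)$ is liked by the code classes in $S_i$ and by the tag classes $(j,b(j))$, $j\in[m]$. The rare class likes it if and only if $\theta_b=i$. No other class likes it.
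- For each class, one further item is liked by that class alone.
- Any remaining items are liked by no class.

Put
$$\varepsilon=\frac1{128}\sqrt{\frac{BM}{\nu m\ell T}}\le\frac1{4m}.$$
User $b$ gives weight $1/(2m)$ to each tag class $(j,b(j))$, weight $1/(4\nu)$ to each code class, weight $\varepsilon$ to the rare class, and weight $1/4-\varepsilon$ to the null class.

Call $(b,1),\dots,(b,M)$ the *own* items of $b$. They have mean $\mu=1/2+|S_1|/(4\nu)$, except that $(b,\theta_b)$ has mean $\mu+\varepsilon$ when $\theta_b\ne0$. An item of another user has mean at most $\mu-1/(2m)+\varepsilon$. The remaining items have mean at most $1/4$. So every item that is not an own item has gap at least $1/(4m)\ge\varepsilon$.

Under the prior, the $\theta_b$ are independent. Each is $0$ with probability $1/2$ and otherwise uniform on $[M]$. Let $\mathcal R(\theta)$ be the expected regret and $\bar{\mathcal R}$ its prior mean. Suppose, for a contradiction, that $\bar{\mathcal R}<\varepsilon T/32$, which is the bound in the theorem.

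**Safe sessions.** Given the past and the current user, the learner's strategy for a session is a decision tree. Each class determines a transcript. Call the session *safe* if the transcripts of the null class and of all code classes contain only own items of the current user. Given the tree and the user, this property does not depend on $\theta$. Each of these classes has weight at least $1/(8\nu)$, so an unsafe session has conditional expected regret at least $1/(32\nu m)$. Therefore
$$\mathbb E_\theta[\text{number of unsafe sessions}]\le32\nu m\,\mathcal R(\theta).\tag{2}$$

We claim that in a safe session, for every $\theta$, the rare class has the same transcript as the null class or as some code class. Take the longest initial segment of the rare transcript that contains only own items. If the rare class likes no item in this segment, the null class gives the same answers. Otherwise it likes exactly one distinct item, with index $i$, and at most $\ell-1$ other indices $i'$ occur. A code class in $S_i\setminus\bigcup_{i'}S_{i'}$ then gives the same answers. In both cases, safety implies that the next item, if there were one, would be an own item. So the segment is the whole transcript, which proves the claim.

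**Information.** Suppose $\theta_b=0$, and let $\theta^{b,i}$ be obtained by setting $\theta_b=i$. In any session, the transcript laws $p,p'$ under these two instances coincide unless $(b,i)$ occurs in the rare transcript under $\theta$. This happens for at most $\ell$ pairs $(b,i)$.

When it happens, mass $\varepsilon$ moves from one transcript to another, so $\Delta(p,p')\le2\varepsilon$. In a safe session, the claim shows that both transcripts have probability at least $1/(8\nu)$ under both laws, so $\Delta(p,p')\le8\nu\varepsilon^2$. User arrivals have the same law in all instances.

Let $\Lambda^{b,i}$ be the sum in Lemma 4 for the pair $\theta,\theta^{b,i}$. By (2),
$$\sum_{b:\theta_b=0}\ \sum_{i\in[M]}\mathbb E_\theta\Lambda^{b,i}\le8\nu\varepsilon^2T+64\nu m\ell\varepsilon\,\mathcal R(\theta).$$
The prior mean of the right side is at most $(8\nu+2\nu m\ell)\varepsilon^2T\le6\nu m\ell\varepsilon^2T$. Write $\mathrm{avg}$ for the average over a uniform pair $(b,i)$ and over $\theta$ drawn from the prior conditioned on $\theta_b=0$. Then
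$$\mathrm{avg}\ \mathbb E_\theta\Lambda^{b,i}\le\frac{12\nu m\ell\varepsilon^2T}{BM}<\frac1{1024}.$$

**Regret.** Let $E_{b,i}$ be the event that user $b$ receives at least $T/(4B)$ recommendations other than $(b,i)$. By Chebyshev's inequality, $b$ receives at least $T/(2B)$ recommendations with probability at least $1-4B/N\ge3/4$. In that case at most one of $E_{b,1},\dots,E_{b,M}$ fails. Since $M\ge4$, we get $\mathrm{avg}\ \mathbb P_\theta(E_{b,i})\ge9/16$. Lemma 4 gives
$$\mathrm{avg}\ \mathbb P_{\theta^{b,i}}(E_{b,i})\ge\frac9{16}-\frac14-\frac1{16}=\frac14.$$
Under $\theta^{b,i}$, the event $E_{b,i}$ costs user $b$ at least $\varepsilon T/(4B)$. Each user has $\theta_b\ne0$ with probability $1/2$, so
$$\bar{\mathcal R}\ge B\cdot\frac12\cdot\frac14\cdot\frac{\varepsilon T}{4B}=\frac{\varepsilon T}{32}.$$
This is the required contradiction. ∎

**Remark (Nondegenerate instances).** Assumption 1 of Gopalan et al. asks for positive mixture weights and for $C$ distinct positive eigenvalues of $U\,\mathrm{diag}(\mathbf v)U^\top$, where $\mathbf v=\sum_b\beta(b)\mathbf v_b$. Our $U$ contains an identity submatrix, so it has full column rank. The discriminant of the characteristic polynomial of $U^\top U\,\mathrm{diag}(\mathbf v)$ is a homogeneous polynomial in $\mathbf v$. It is not identically zero, because widely separated entries of $\mathbf v$ give distinct eigenvalues.

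A generic perturbation of the mixtures into the interior of the simplex therefore satisfies the assumption. For $\ell\ge2$ it also gives unique best items, since own items have distinct rows. For a fixed algorithm and horizon, the expected regret is continuous in the mixtures. So Theorem 1 holds on such instances with half the constant.

### Proof of Proposition 2

Let $h=\lfloor C/2\rfloor$, and use the classes $(j,e)\in[h]\times\{\pm1\}$. Item $a\in\{\pm1\}^h$ is liked by the classes $(j,a_j)$. Users arrive uniformly, and
$$v_{b,(j,e)}=\frac{1+\varepsilon e\theta_{b,j}}{2h},\qquad\varepsilon^2=\frac{Bh}{12N},$$
where the $\theta_{b,j}$ are independent uniform signs. The gap of $a$ for user $b$ is $(\varepsilon/h)\,|\{j:a_j\ne\theta_{b,j}\}|$.

Flipping $\theta_{b,j}$ changes $\mathbf v_b$ by a KL divergence of $\frac\varepsilon h\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2/h$. Given $b_n=b$, it therefore changes the law of the whole sequence of users and classes by at most $3\varepsilon^2(1+N/B)/h\le1/2$. By Pinsker's inequality, each coordinate of each played item is wrong with probability at least $1/4$. The average regret is at least $\varepsilon T/4\gtrsim\sqrt{C\ell BT}$. ∎

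## Appendix B. Proofs of Lemmas 1 and 2 and Theorem 2

### Proof of Lemma 1

For $x\in L_k(Z)$, define
$$\phi(x)=\min\big\{(3/2)^{|\sigma|}|Z_\sigma|:\ x\text{ matches }\sigma,\ |\sigma|\le k\big\},$$
and let $\sigma_x$ attain the minimum. All these sets $Z_\sigma$ are nonempty, and the empty pattern is allowed. Hence $1\le\phi(x)\le C$ and $|\sigma_x|\le g$.

Suppose that another vector $y\in L_k(Z)$ matches $\sigma_x$. Choose a coordinate $a$ with $x_a\ne y_a$. Let $\sigma'$ and $\sigma''$ extend $\sigma_x$ to $a$ by $x_a$ and $y_a$ respectively. Both have length at most $g+1\le k$. Minimality gives $|Z_{\sigma'}|\ge\frac23|Z_{\sigma_x}|$, so $|Z_{\sigma''}|\le\frac13|Z_{\sigma_x}|$. It follows that
$$\phi(y)\le\tfrac32\cdot\tfrac13\,\phi(x)=\phi(x)/2.$$

Split $L_k(Z)$ into $1+\lfloor\log C\rfloor$ layers according to $\lfloor\log\phi\rfloor$. By the last inequality, no vector matches the pattern of another vector in its layer.

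Take distinct $x,y_1,\dots,y_j$ in one layer, with $j\le r$. For each $i$, choose a coordinate $a_i$ at which $x$ violates $\sigma_{y_i}$. Restrict $x$ to the coordinates of $\sigma_x$ together with $a_1,\dots,a_j$. This pattern has length at most $g+r=k$, so some $z\in Z$ matches it. Then $z\in Z_{\sigma_x}\setminus\bigcup_iZ_{\sigma_{y_i}}$.

Thus the sets $Z_{\sigma_x}$ of one layer are distinct and form an $r$-cover-free family on the ground set $Z$. Each layer has at most $K(C,r)$ members. ∎

### Proof of Lemma 2

If $Z=\emptyset$, take only the empty pattern. Otherwise, order the coordinates. Let $L^j$ be the closure $L_k$ of the restriction of $Z$ to the first $j$ coordinates. The set $L^0$ consists of the empty vector, and $|L^j|\le D$ by Lemma 1.

For each $j$, consider every one-bit extension of a member of $L^{j-1}$ that is not in $L^j$. It matches a pattern of length at most $k$ that no member of $Z$ matches. Put one such pattern in $\mathcal P(Z)$. This gives at most $2D|I|$ patterns. If $x\notin L_k(Z)$, its shortest prefix that is not in the corresponding $L^j$ is one of these extensions, so $x$ matches the chosen pattern. ∎

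### Proof of Theorem 2

Each stage of Isolate adds at most $s-1$ coordinates to a pattern. All tested patterns therefore have length at most $k+d(s-1)\le\ell$. All levels are at least $t_d$, and $t_0/t_d=(16sC)^d\le C(32C)^d$. Together with the cap on the number of tests, this gives the bound on the number of sessions. With probability at least $1-\delta$, all tests are correct. Assume this from now on.

Consider a call to Isolate. A pattern that enters stage $i$ was accepted at level $t_{i-1}$, so it has $p>t_{i-1}/4=4sCt_i$. Its pieces partition the vectors that match it. While it has fewer than $s$ pieces, one of them has $p\ge4Ct_i$, so step 1 finds an accepted piece.

Any piece $\tau$ accepted in step 1 has $p(\tau)>Ct_i$. It is therefore matched by a profile $x$ of probability at least $t_i$. Every extension of $\tau$ matched by $x$ is accepted in step 2. Hence step 3 either splits $\tau$ or returns exactly $x$.

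At all times, the current patterns and pieces are pairwise incompatible and have $p>0$. So there are at most $C$ of them. Since $s^d>C$, stage $d$ cannot be completed. Each iteration that does not return increases their number by one, so Isolate returns within $C$ iterations. Each iteration uses at most $C+2|I|$ tests.

The returned profile matches $\sigma\in\mathcal P(Z)$, so it is not already in $Z$. There are thus at most $C$ calls to Isolate. Using $D\ge2C$, the total number of tests is at most
$$C^2(C+2|I|)+2(C+1)D|I|\le3C^2D|I|.$$
So the procedure does not abort.

Finally, a profile of probability at least $t_0$ outside $L_k(Z)$ would match a pattern of $\mathcal P(Z)$, and that pattern would be accepted. No such profile remains when the procedure returns. ∎

## Appendix C. Proofs of Theorem 3 and Lemma 3

### Proof of Theorem 3

**Anchors.** Put $q=\lfloor\ell/2\rfloor$, and give $L$ the uniform distribution. Start with $Q=\emptyset$. While some coordinate has entropy greater than $(\log D)/q$ conditionally on the coordinates in $Q$, add it to $Q$. The total entropy is at most $\log D$, so this stops with $|Q|\le q$.

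Let $f_a:\{0,1\}^Q\to\{0,1\}$ give the majority value of $x_a$ among the vectors $x\in L$ with a given restriction $x_Q$. Use $0$ for ties and for restrictions that do not occur. Define the residual $w_a\in\{-1,0,1\}^L$ by
$$w_a(x)=x_a-f_a(x_Q).$$
The entropy of a Bernoulli$(p)$ variable is at least $2\min\{p,1-p\}$. So $w_a$ has at most $D\log D/(2q)$ nonzero entries. Also, $w_a$ depends only on the function that coordinate $a$ defines on $L$. If $2^E$ is the number of distinct residuals, then
$$E\le\min\Big\{C,\ \frac{D\log D}{2q}\log(2D+1)\Big\}.\tag{3}$$

**The estimator.** The residuals span a space of dimension at most $D$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $I$ such that $G=\sum_a\pi_aw_aw_a^\top$ is invertible on this span and $w_a^\top G^\dagger w_a\le D$ for all $a$. Put $\gamma_{a,a'}=w_a^\top G^\dagger w_{a'}$. Then
$$|\gamma_{a,a'}|\le D,\qquad\sum_{a'}\pi_{a'}\gamma_{a,a'}^2\le D,\qquad\sum_{a'}\pi_{a'}\gamma_{a,a'}w_{a'}=w_a.\tag{4}$$

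In each of $n$ sessions, read $Q$ and $q$ coordinates $a_1,\dots,a_q$ drawn independently from $\pi$. Estimate $\mathbb E X_a$ by the average over sessions of
$$f_a(X_Q)+\frac1q\sum_{j=1}^q\gamma_{a,a_j}\big(X_{a_j}-f_{a_j}(X_Q)\big).$$
By (4), the conditional mean of this quantity given $X$ equals $X_a$ when $X\in L$. For any $X$, that conditional mean has absolute value at most $1+\sqrt D\le2\sqrt D$.

**The error.** It is at most the sum of three terms.

1. *The choice of coordinates.* Condition on the $n$ vectors $X$. The $nq$ correction terms are independent, bounded by $D$, and have variance at most $D$. They depend on $a$ only through $w_a$. By Bernstein's inequality, all estimates are within $\varepsilon/3$ of their conditional means, except with probability $2^{E+1}\exp(-nq\varepsilon^2/(22D))$.
2. *Sessions in $\mathcal G$.* The variable $X_a\mathbf 1\{X\in\mathcal G\}$ is the indicator of one of at most $2^C$ sets. By Hoeffding's inequality, all their averages are within $\varepsilon/4$ of their expectations, except with probability $2^{C+1}\exp(-n\varepsilon^2/8)$.
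3. *Sessions outside $\mathcal G$.* Their fraction is at most $\varepsilon/(6\sqrt D)$, except with probability $\exp(-n\varepsilon/(36\sqrt D))$. They then contribute at most $\varepsilon/3$ in absolute value to the conditional mean of each estimate. They contribute at most $\varepsilon/12$ to $\mathbb E X_a$.

These errors add up to $\varepsilon$. We have $DE\lesssim\Psi$ by (3), and $D\le\Psi$ because $D\le\max\{\ell,D^2/\ell\}$. So the stated number of sessions makes each failure probability at most $\delta/3$. ∎

### Proof of Lemma 3

If $\rho>1$, rewards lie in an interval of length at most $3\rho$. Split $J$ into at most $\lceil A/\ell\rceil$ groups of at most $\ell$ items and average the rewards directly. Hoeffding's inequality gives the claim.

Assume now that $\rho\le1$. Put $t_0=\varepsilon/(192C\sqrt D)$ and $\xi=t_d/4$. Call a class *common* if the user gives it weight at least $\xi/C$. The other classes have total weight at most $\xi$. Unused steps of a session are filled with items of $J$, and their rewards are ignored.

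**Thresholds.** Play each item of $J$ in $\lceil(C/\xi)\ln(4AC/\delta)\rceil$ sessions. With probability at least $1-\delta/4$, every item meets every common class. Assume this.

For an item $a$, take the union of the intervals $[y-2\rho,y+2\rho]$ over its observed rewards $y$. An interval produced by class $c$ contains $[u_{a,c}-\rho,u_{a,c}+\rho]$ and lies within $[u_{a,c}-3\rho,u_{a,c}+3\rho]$. So the union has at most $C$ components, each of length at most $6C\rho$. Their left endpoints $e_1<e_2<\cdots$ lie in $[-3,1]$. Put $e_0=-3$.

In a later session, let $Y_a$ be the reward that $a$ would give on its first play. Define
$$X_{a,i}=\mathbf 1\{Y_a\ge e_i\},\qquad\bar Y_a=e_0+\sum_{i\ge1}(e_i-e_{i-1})X_{a,i}.$$
We always have $0\le Y_a-\bar Y_a\le5$. For a given common class, $Y_a$ always falls in the same component. Its bits are therefore deterministic, and $Y_a-\bar Y_a\le6C\rho$. Thus $X=(X_{a,i})$ is a $(C,\xi)$-sparse source with at most $AC$ coordinates, and any $\ell$ of them can be read in one session.

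**The rounded rewards.** Run ListProfiles with confidence parameter $\delta/4$, and put $L=L_k(Z)$. If it aborts or $Z$ is empty, return arbitrary estimates. Otherwise $|L|\le D$ by Lemma 1. Since $k\ge2$, two coordinates that agree on $Z$ also agree on $L$. So the coordinates define at most $2^C$ functions on $L$.

On the event of Theorem 2, the set $\mathcal G=\mathcal X\cap L$ has probability at least
$$1-Ct_0-\xi\ge1-\frac{\varepsilon/8}{12\sqrt D}.$$
Theorem 3 then estimates all the means $\mathbb E X_{a,i}$ within $\varepsilon/8$, except with probability $\delta/4$. The weights $e_i-e_{i-1}$ are nonnegative and sum to at most $4$, so we obtain each $\mathbb E\bar Y_a$ within $\varepsilon/2$.

**The residuals.** Estimate each $\mathbb E\min\{Y_a-\bar Y_a,6C\rho\}$ within $\varepsilon/4$ by direct averaging. For failure probability $\delta/4$, this takes
$$\lesssim\lceil A/\ell\rceil\big(1+C^2\rho^2\varepsilon^{-2}\ln(8A/\delta)\big)$$
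sessions. The truncation changes the mean by at most $5\xi\le\varepsilon/4$. The total error is at most $\varepsilon$.

Finding the thresholds and running ListProfiles take $\lesssim(AH/\varepsilon)\ln(2/\delta)$ sessions. Adding the costs of Theorem 3 and of the residuals proves the lemma. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

### Proof of Theorem 4

The argument is phased elimination, with confidence levels tuned to the horizon as in Auer and Ortner (2010). If $\varepsilon_\star>1/2$, then $T<2\sqrt{\Phi BT}$ and the bound is immediate. Assume $\varepsilon_\star\le1/2$.

With probability at least $1-1/T$, all noise variables are bounded by $\rho$. The complementary event contributes at most $1$ to the expected regret. On the bounded event the noise remains i.i.d. Its mean shifts all expected rewards equally, so the gaps are unchanged.

Condition also on the arrivals. Fix a user $b$ who receives $T_b$ recommendations, and imagine that this user's sessions continue indefinitely. Let $n_j$ be the bound of Lemma 3 for phase $j$. Let $F$ be the first phase whose estimates are not accurate to $\varepsilon_j$, with $F=j_\star+1$ if there is none.

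For $j\le F$, the set $J$ at the start of phase $j$ contains a best item, and all its items have gap at most $8\varepsilon_j$. The set only shrinks afterwards. The regret of this user is therefore at most
$$\sum_{j\le j_\star}8\varepsilon_j\ell n_j+8\varepsilon_FT_b.$$
Since $\mathbb P(F=j)\le\delta_j$ for $j\le j_\star$,
$$\mathbb E\varepsilon_F\le\varepsilon_{j_\star+1}+\sum_{j\le j_\star}\delta_j\varepsilon_j\le3\varepsilon_\star.$$
By Lemma 3 and $j_\star\le\log T$,
$$\sum_{j\le j_\star}\varepsilon_j\ell n_j\lesssim\sum_{j\le j_\star}(j_\star-j+1)(2^j\Phi+\ell AH)\lesssim\frac{\Phi}{\varepsilon_\star}+\ell AH\log^2T.$$
Summing over users gives $\mathbb E[\mathcal R_T]\lesssim\sqrt{\Phi BT}+\ell ABH\log^2T$. Substituting $\Phi$ and $\rho$ finishes the proof. ∎

### Proof of Corollary 1

Apply Theorem 1 with $B=1$, so that $m=2$ and $\nu=C-6$. For $\ell=1$ the integer $M$ is arbitrary, so $\kappa(C,1)=\infty$.

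**(a)** For any $\ell\ge2$, take $M=\lfloor K(\nu,\ell-1)/\nu\rfloor$. If $M\ge4$, Theorem 1 and Proposition 2 give the lower bound. If $M<4$, Proposition 2 alone gives it.

For the upper bound, take $d=\lfloor\log C\rfloor+1$ and $r=\ell-\lfloor3\log C\rfloor$. Then $\lfloor C^{1/d}\rfloor=1$, and $g+d\le\lfloor3\log C\rfloor$ for large $C$. So (1) holds, and Theorem 4 gives $\kappa^2\lesssim\Psi\le C\ell+CD$.

**(b)** Write $K=K(C-6,\ell-1)$. Choose a power of two $q$ with $\sqrt C/3\le q\le\sqrt{C-6}$. By Proposition 1(1),
$$K\ge q^{q/\ell}\ge C^{\sqrt C/(9\ell)}\ge C^6.$$
The lower bound in (a) was proved for all $\ell\ge2$, and it now gives $\kappa\ge K^{1/4}$ for large $C$. This proves the second claim. The first follows from Proposition 1(2).

**(c)** If $\ell\ge6\log C$, then $r\ge\ell/2$ in (a). Proposition 1(3) gives $\log\kappa\lesssim(C/\ell^2)\log C$.

For smaller $\ell\ge2$, we use a cruder way to estimate the means of a $(C,\xi)$-sparse source within $\varepsilon$, assuming $\xi\le\varepsilon/16$. Go through the coordinates while keeping a set of representatives. For a new coordinate and each representative, test at level $\varepsilon/4$ the two patterns in which they disagree. Suppose all tests are correct.

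If both patterns are rejected for some representative, the two means differ by at most $\varepsilon/4+\xi\le\varepsilon/2$. Otherwise, make the new coordinate a representative. The representatives define distinct functions on $\mathcal X$, so there are at most $2^C$ of them; abort if there are more. Estimate each within $\varepsilon/2$ by averaging. For failure probability $\delta$, the cost is
$$\lesssim\Big(\frac{C2^C}{\varepsilon^2}+\frac{|I|^2\log(2|I|)}{\varepsilon}\Big)\ln\frac2\delta$$
sessions.

Use this procedure in place of Theorems 2 and 3 in the proof of Lemma 3. The proof of Theorem 4 then gives $\kappa^2\lesssim\ell C2^C$. For $\ell<6\log C$, it follows that $\log\kappa\lesssim C\lesssim(C/\ell^2)\log^2C$.

**(d)** The lower bound is Proposition 2. For the upper bound, take $d=3$ and $r=\lceil\sqrt{2C}\rceil$. Condition (1) holds for large $C$. Proposition 1(3) gives $K(C,r)\le2C$, so $D\lesssim C\log C$. Hence $\Psi\lesssim C\ell+C^2\log^4C/\ell$ and $H\lesssim C^{10}\log(2A)$.

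**(e)** For $\ell\le\sqrt C/54$, part (b) and the case $\ell=1$ give $\kappa\ge C^{3/2}$. For larger $\ell$, Proposition 2 gives $\kappa\gtrsim C^{3/4}$. For the upper bound, take $\ell=\lceil\sqrt C\log^2C\rceil$ in (d). ∎
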